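# A Short Proof of the Regret Bound for Multi-Task Gaussian Process Bandits Under Regime Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartea, Drissi, and Palmari (2025) propose MTGP-LR, a Gaussian process bandit that resets when a likelihood ratio test signals a new market regime. Their main theorem bounds its regret with high probability, simultaneously over all horizons. We give a short, self-contained proof with the same constants. The proof uses no stationary regret theorem. It compares the algorithm with copies started at deterministic times, and it pays for failures of the confidence bounds with slack already present in the inequality. This also closes two gaps in the original argument. When the exploration schedule is not restarted at resets, Markov's inequality suffices and one of the three terms of the bound can be removed.

**Keywords:** Gaussian processes, nonstationary bandits, change point detection, regret bounds

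## 1 Introduction

A broker who learns how to place child orders must abandon what she has learned when the market changes. Cartea, Drissi, and Palmari (2025), henceforth CDP, model this task as a contextual bandit whose reward function is a multi-task Gaussian process (MTGP). Their algorithm, MTGP-LR, maximises an upper confidence bound (UCB) and resets when a likelihood ratio (LR) test triggers. Their main result, Theorem 4, supposes that the test is calibrated to avoid false alarms and to detect changes within a delay budget. It concludes with a regret bound that holds at every horizon.

The original proof first builds a regret theorem for stationary markets from simultaneous confidence bands. It then cuts time at the random resets, splits each segment into a stationary prefix and a delay, applies the stationary theorem to each prefix, and counts the segments.

In this paper, we work directly with the true regimes and allow the confidence bounds to fail. One lemma describes the bandit started at a fixed time. It then remains to pay for the failures, and the way to do so depends on how the exploration parameter is indexed. Two conventions appear in CDP, and we treat both.

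- If the index is calendar time, a reset that comes $i$ rounds before its deadline leaves $i$ rounds of the delay budget unused. With high probability, at most $i$ failures follow.
- If the index restarts at each reset, failures recur from regime to regime. Their average size is small enough to fit inside the stated bound.

**Literature review** Our bound on posterior variances is due to Srinivas et al. (2010), and Krause and Ong (2011) use it with contexts; we include its short proof. Separating detection delays from stationary regret is standard; see Cao et al. (2019), Huang et al. (2025), and, for Gaussian process methods, Avanesov (2019). Those papers take the mean rewards to be deterministic and tune the algorithm to a known horizon, so their results do not give the bound studied here.

Union bounds over possible restart times are also a familiar device. The idea of charging for the overshoot of a confidence bound appears in Russo and Van Roy (2014). Mandl and Kekkonen (2026) tolerate failures in a model with drifting rewards and control their cost at a fixed horizon with Markov's inequality. Finally, we use a maximal inequality of Doob (1953) and the truncation argument of Stein and Weiss (1969).

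Section 2 sets out the model, Section 3 states the lemma for a single regime, and Section 4 states the theorem. The appendices contain all proofs.

## 2 The bandit and its resets

### 2.1 Regime-switching rewards

Let $\mathcal A$ be a set of $N\ge2$ actions; with one action there is no regret. Let $k$ be a covariance kernel on action–context pairs with $k(w,w)\le1$. This includes the multi-task kernels of CDP.

Fix contexts $\mathbf x_1,\mathbf x_2,\dots$ and change points $0=b_0<b_1<\cdots$, where a finite sequence ends with $+\infty$. Regime $j\ge0$ consists of the rounds in $(b_j,b_{j+1}]$, during which $f_t=f^{(j)}$. The functions $f^{(j)}$ are independent draws from $\mathcal{GP}(0,k)$. Action $a_t$ earns
$$y_t=f_t(a_t,\mathbf x_t)+\varepsilon_t,$$
where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the reward functions. The regret and the number of regimes up to time $T$ are
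$$R(T)=\sum_{t\le T}\Big(\max_a f_t(a,\mathbf x_t)-f_t(a_t,\mathbf x_t)\Big),\qquad \ell(T)=\#\{j\ge0:b_j<T\}.$$

For $\delta_{\rm gp}\in(0,1)$, the parameters of CDP are
$$C_1=\frac{8}{\log(1+\sigma^{-2})},\qquad \beta_n=2\log\frac{N\pi^2n^2}{3\delta_{\rm gp}},\qquad \gamma_T=\max_{a_1,\dots,a_T}\frac12\log\det(\boldsymbol I+\sigma^{-2}\boldsymbol K),$$
where $\boldsymbol K$ is the kernel matrix of $(a_t,\mathbf x_t)_{t\le T}$. We write $c_n=\beta_n^{1/2}$. Since $\beta_n>2\log(2\pi^2/3)>3.7$, we have $c_n>1.9$.

### 2.2 The MTGP-LR algorithm

Resets occur at the end of a round. At round $t$, let $s<t$ be the latest reset, with $s=0$ if there is none. Let $\vartheta(a)$ and $\varphi(a)$ be the GP posterior mean and standard deviation at $(a,\mathbf x_t)$, computed from rounds $s+1,\dots,t-1$. The algorithm plays
$$a_t\in\arg\max_a\{\vartheta(a)+c\,\varphi(a)\},\tag{1}$$
with ties broken in a fixed order. The *running clock* takes $c=c_t$, as in equation (2) of CDP. The *restarted clock* takes $c=c_{t-s}$, as in their Algorithm 1.

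Put $\tau_0=0$ and, for $j\ge1$, let $\tau_j$ be the first reset at or after $b_j$. Let $L$ be a deterministic, nondecreasing delay budget with values in $\{0,1,2,\dots\}$, such as the budget $L_{\rm det}$ of CDP. The LR test enters their Theorem 4 only through the events
$$\mathcal E_{\rm fa}=\{\text{every reset equals }\tau_j\text{ for some }j\ge1\},$$
$$\mathcal E_{\rm det}=\{\tau_j-b_j\le L(T)\text{ whenever }j\ge1\text{ and }b_j<T\}.$$

**Conventions** As in Appendix B.5 of CDP, the kernel and noise variance are known and a reset discards all earlier data. Their implementation also retains a recent window and refits hyper-parameters; neither their proof nor ours covers these additions. As in their Theorem 1, the context sequence is arbitrary but given. Random contexts and change points that are independent of the reward functions and noise are handled by conditioning. Appendix C shows that the result can fail if contexts react to past rewards.

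## 3 MTGP bandit within one regime

For $b_j\le s<b_{j+1}$, let *run $s$* be a copy of rule (1) that starts with no data at round $s+1$ and is never reset. It plays until the end of regime $j$, with the same contexts, reward function, and noise as the algorithm. Because $s$ is deterministic, run $s$ depends only on $f^{(j)}$ and the noise in regime $j$.

Let $r_{s,t}$ be its regret at round $t$, and let $\varphi_{s,t}$ be its posterior standard deviation at the action it plays. Put
$$V_T=C_1\gamma_T/4,\qquad v_T=\min\{1,\sqrt{V_T}\}.$$

**Lemma 1.** *For each round $t$ of run $s$ there is a variable $Z_{s,t}$, determined by $f^{(j)}$ and the noise in regime $j$, such that*
$$\mathbb P[Z_{s,t}>c_n+z]\le\frac{\delta_{\rm gp}}{9.5}\cdot\frac{6}{\pi^2n^2}\,e^{-c_nz}\qquad(n\ge1,\ z\ge0).\tag{2}$$
*Moreover, if $c$ is the coefficient used at round $t$, then for every $T\ge t$,*
$$r_{s,t}\le2c\,\varphi_{s,t}+2v_T\,(Z_{s,t}-c)^+,\tag{3}$$
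$$\sum_{i=s+1}^{t}\varphi_{s,i}^2\le V_T.\tag{4}$$

Appendix B.1 proves the lemma. The first term in (3) is the usual UCB bound, and we call $(Z_{s,t}-c)^+$ the *overshoot*.

## 4 Regret in regime-switching markets

Let $B_T=\max_{t\le T}\max_a|f_t(a,\mathbf x_t)|$.

**Theorem 1.** *Let $\delta=\delta_{\rm gp}+\delta_{\rm fa}+\delta_{\rm det}\in(0,1)$. Suppose that $\mathbb P[\mathcal E_{\rm fa}]\ge1-\delta_{\rm fa}$ and $\mathbb P[\mathcal E_{\rm det}]\ge1-\delta_{\rm det}$. Under either clock, with probability at least $1-\delta$, every $T\ge1$ satisfies*
$$R(T)\le\sqrt{C_1\,\ell(T)\,T\,\beta_T\,\gamma_T}+2\,\ell(T)+2B_T\,(\ell(T)-1)\,L(T).\tag{5}$$
*Under the running clock, the term $2\ell(T)$ may be omitted.*

Appendix B.2 proves the theorem. Taking $L=L_{\rm det}$ and using their Assumption 3, which gives $B_T\le B$, we obtain Theorem 4 of CDP. The two calibration conditions are hypotheses of that theorem as well. We use $B_T$ because a nondegenerate Gaussian variable has no deterministic bound, so their Assumption 3 is best read as a condition on the sample path.

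**Relation to the original proof** Step 4 of Appendix B.5 in CDP leaves two points open. First, it applies the stationary theorem to all segments on one event of probability $1-\delta_{\rm gp}$, although that theorem supplies a different event for each segment. Second, it treats each segment as a new stationary problem conditionally on the history at the reset. That history includes the rewards that triggered the test, so the new reward function need no longer follow its prior. Our proof settles the first point by bounding the failures of all regimes together. It avoids the second by estimating probabilities only for runs with deterministic starting times.

## 5 Conclusion

The regret bound for MTGP-LR follows from a Gaussian tail estimate, a bound on posterior variances, and an account of the overshoots. The argument uses no property of the test beyond the two calibration conditions, so it applies to any detector that satisfies them.

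## A Preliminary results

The following two facts are needed only for the restarted clock.

**Lemma 2** (Doob). *Let $\xi_1,\xi_2,\dots$ be a finite or infinite sequence of independent nonnegative variables. Suppose $\xi\ge0$ is integrable and $\mathbb P[\xi_i>y]\le\mathbb P[\xi>y]$ for all $i$ and $y$. Then, for $\lambda>0$,*
$$\mathbb P\Big[\sup_n\frac{\xi_1+\dots+\xi_n}{n}>\lambda\Big]\le\frac{\mathbb E\,\xi}{\lambda}.$$

*Proof.* Quantile coupling reduces the claim to independent copies of $\xi$. Their averages form a nonnegative reversed martingale with mean $\mathbb E\,\xi$, and the claim is Doob's maximal inequality. □

**Lemma 3** (after Stein and Weiss). *Let $w_m=m^{-3/2}/18$. If nonnegative variables $X_1,X_2,\dots$ satisfy $\mathbb P[X_m>\lambda]\le\eta\,w_m/\lambda$ for all $\lambda>0$, then $\mathbb P[\sum_mX_m>1]\le\eta$.*

*Proof.* Let $Y=\sum_m(\min\{X_m,1\}-w_m)^+$. If $\sum_mX_m>1$, then $Y\ge1-\sum_mw_m$. Integrating the tail of $X_m$ over $[w_m,1]$ gives $\mathbb E\,Y\le\eta\sum_mw_m\log(1/w_m)$. By Markov's inequality, it suffices to check that $\sum_mw_m\log(e/w_m)\le1$. Since $\log(18e)<4$, the integral test bounds this sum by
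$$\frac1{18}\Big(4+\int_1^\infty\big(4+\tfrac32\log x\big)\,x^{-3/2}\,dx\Big)=\frac{4+8+6}{18}=1.\qquad\square$$

## B Proofs

### B.1 Proof of Lemma 1

**Variances** Suppose a sequence of points has successive posterior variances $\varphi_1^2,\varphi_2^2,\dots$, all of which lie in $[0,1]$. Schur complements and concavity of the logarithm give
$$\log\det(\boldsymbol I+\sigma^{-2}\boldsymbol K)=\sum_i\log(1+\sigma^{-2}\varphi_i^2)\ge\log(1+\sigma^{-2})\sum_i\varphi_i^2.$$
Apply this to the points played by the run up to round $t$, followed by arbitrary actions at the remaining rounds of $\{1,\dots,T\}$. The left side is at most $2\gamma_T$, which proves (4). Listing $(a,\mathbf x_t)$ first instead shows that its prior variance is at most $V_T$. Hence $\varphi(a)\le v_T$ for every action $a$.

**Regret in one round** Let $a'$ be the action of the run at round $t$. The run chooses actions from its own earlier rewards, so given those rewards, $f^{(j)}$ follows the posterior that the run computes. For each $a$ we may therefore write
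$$f^{(j)}(a,\mathbf x_t)-f^{(j)}(a',\mathbf x_t)=\mu_a+\rho_aZ_a,$$
where $\mu_a$ and $\rho_a$ are the conditional mean and standard deviation. Here $Z_a$ is conditionally standard normal if $\rho_a>0$, and we put $Z_a=0$ otherwise.

Rule (1) gives $\mu_a\le c\,(\varphi(a')-\varphi(a))$, while $\rho_a\le\varphi(a')+\varphi(a)\le2v_T$. Thus
$$\mu_a+\rho_aZ_a=(\mu_a+c\rho_a)+\rho_a(Z_a-c)\le2c\,\varphi(a')+2v_T(Z_a-c)^+.$$
This proves (3) with $Z_{s,t}=\max_aZ_a$. Finally, a union bound and the Gaussian tail estimate give
$$\mathbb P[Z_{s,t}>c_n+z]\le\frac{N\,e^{-\beta_n/2}\,e^{-c_nz}}{c_n\sqrt{2\pi}}.$$
Since $Ne^{-\beta_n/2}=3\delta_{\rm gp}/(\pi^2n^2)$ and $c_n\sqrt{2\pi}>4.75$, we obtain (2). □

### B.2 Proof of Theorem 1

The running clock needs Steps 1 and 2. The restarted clock needs Steps 1, 3, and 4.

**Step 1: reduction to the runs.** Define the deterministic deadlines $d_0=0$ and $d_j=b_j+L(b_j+1)$ for $j\ge1$. On $\mathcal E_{\rm det}$ we have $b_j\le\tau_j\le d_j$. On $\mathcal E_{\rm fa}$, a reset $s\in[b_j,b_{j+1})$ equals $\tau_i$ for some $i\le j$, and $\tau_i\le\tau_j\le s$ forces $s=\tau_j$. Hence the algorithm coincides with run $\tau_j$ on $(\tau_j,b_{j+1}]$ whenever this interval is nonempty.

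For a horizon $T$, abbreviate $\ell(T),B_T,V_T,v_T$ to $\ell,B,V,v$. For $0\le j<\ell$, put
$$e_j=\min\{b_{j+1},T\},\qquad u_j=(e_j-\tau_j)^+.$$
We show that on $\mathcal E_{\rm fa}\cap\mathcal E_{\rm det}$, outside one event of probability at most $\delta_{\rm gp}$, every $T$ satisfies
$$R(T)\le\sum_{j<\ell}\Big(2B\,(d_j-b_j)+2c_T\sqrt{u_jV}+2\Big),\tag{6}$$
and that the last summand is unnecessary under the running clock. This implies the theorem, because $d_0=b_0$, $d_j-b_j\le L(T)$, $\sum_j\sqrt{u_j}\le\sqrt{\ell T}$, and $4V=C_1\gamma_T$.

**Step 2: the running clock.** Say that run $s$ *fails* at round $t$ if $Z_{s,t}>c_t$. For a run of regime $j$ with $s\le d_j$, Markov's inequality gives
$$\mathbb P[\text{run }s\text{ fails more than }d_j-s\text{ times}]\le\sum_{s<t\le b_{j+1}}\frac{\mathbb P[Z_{s,t}>c_t]}{d_j-s+1}.$$
Sum over all such $j$ and $s$. A round $t$ belongs to one regime, so it appears for at most $t$ values of $s$, with distinct positive integer denominators. By (2), the total is at most
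$$\frac{\delta_{\rm gp}}{9.5}\sum_{t\ge1}\frac{1+\log t}{t^2}\le\frac{3\,\delta_{\rm gp}}{9.5}<\delta_{\rm gp}.$$

Suppose none of these events occurs. In regime $j$, at most $\tau_j-b_j$ rounds precede the reset and at most $d_j-\tau_j$ later rounds are failures. Together they cost at most $2B(d_j-b_j)$. By (3), (4), and Cauchy–Schwarz, the other rounds up to $T$ cost at most $2c_T\sqrt{u_jV}$. This completes the proof for the running clock.

**Step 3: slack under the restarted clock.** Put $g(0)=0$ and $g(u)=1.9\sqrt u/c_u$ for $u\ge1$. This sequence is nondecreasing because $u(\beta_{u+1}-\beta_u)\le\beta_u$: the left side is $4\log2<\beta_1$ for $u=1$, and is below $4<\beta_2$ afterwards.

The bounds $u!\le e\sqrt u\,(u/e)^u$ and $1+\log\sqrt u\le\sqrt u$ give
$$\sum_{n\le u}\beta_n=u\beta_u-4\log\frac{u^u}{u!}\le u\beta_u-4(u-\sqrt u)\le\Big(c_u\sqrt u-\frac{2(\sqrt u-1)}{c_u}\Big)^2,$$
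and the expression in parentheses is positive. Also $v\,g(u)\le1+2\sqrt V(\sqrt u-1)/c_u$, since $c_u>1.9$ and $v=\min\{1,\sqrt V\}$. By Cauchy–Schwarz and (4), the first $u$ rounds of any run $s$ with $s+u\le T$ therefore satisfy
$$\sum_{n\le u}c_n\,\varphi_{s,s+n}+v\,g(u)\le c_T\sqrt{uV}+1.\tag{7}$$

For $m\ge1$ such that $t=d_j+m$ lies in regime $j$, define
$$z_{j,m}=\max_{b_j\le s\le d_j}(Z_{s,t}-c_{t-s})^+.$$
In regime $j$, charge $2B$ to each round up to $d_j$ and apply (3) to the later rounds. In view of (7), inequality (6) follows once we show that
$$\sum_{m\ge1}\ \sum_{j<\ell:\ d_j+m\le e_j}z_{j,m}\le\sum_{j<\ell}g(u_j).\tag{8}$$

**Step 4: averaging the overshoots.** In the definition of $z_{j,m}$, the values $t-s$ are distinct and at least $m$. Grouping terms in blocks of length $m$ gives $\sum_{n\ge m}n^{-2}\le\pi^2/(6m)$. So (2) yields
$$\mathbb P\big[z_{j,m}/g(m)>y\big]\le\frac{\delta_{\rm gp}}{9.5\,m}\,e^{-1.9\sqrt m\,y}\qquad(y\ge0).$$
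The right side is the tail of a nonnegative variable with mean $\delta_{\rm gp}/(18.05\,m^{3/2})\le\delta_{\rm gp}w_m$.

Fix $m$ and list in increasing order the regimes $j$ with $d_j+m\le b_{j+1}$. This list is deterministic, and the variables $z_{j,m}/g(m)$ along it are independent by Lemma 1. Let $X_m$ be the supremum of their running averages, with $X_m=0$ if the list is empty. Lemmas 2 and 3 give
$$\mathbb P\Big[\sum_mX_m>1\Big]\le\delta_{\rm gp}.$$

For every $T$, the inner sum in (8) ranges over an initial segment of this list. Each of its indices has $u_j\ge m$, and hence $g(u_j)\ge g(m)$. The inner sum is therefore at most $X_m\sum_{j<\ell}g(u_j)$. Thus (8) holds for all $T$ when $\sum_mX_m\le1$. □

## C Contexts that react to rewards

This example is not used in the proofs. It shows that Theorem 1 can fail if contexts are allowed to depend on earlier rewards.

Take $N=2$, $\sigma=1$, and contexts in the unit ball of $\mathbb R^d$, with ties resolved in favour of action 1. Let the kernel be linear with independent actions, so that $f^{(1)}(a,\mathbf x)=\boldsymbol\theta_a^\top\mathbf x$ for independent standard Gaussian vectors $\boldsymbol\theta_1,\boldsymbol\theta_2$. There is one change, at $b_1=1$, and one reset, at $2d+1$. With $L\equiv2d$, both calibration events are certain.

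Put $\mathbf x_1=0$. For $i\le d$, present the $i$-th basis vector at round $2i$, when the algorithm plays action 1. At round $2i+1$, present the same vector with the sign that makes the posterior mean of action 1 nonpositive, so that the algorithm plays action 2. These rounds reveal vectors $\boldsymbol Y_a$ equal to $\boldsymbol\theta_a$ plus independent standard Gaussian noise.

After the reset, always present the unit vector $\mathbf x$ in the direction of $\boldsymbol Y_1+2\boldsymbol Y_2$, and take $T=d^2$. The following estimates hold with probability tending to one as $d\to\infty$. By the law of large numbers,
$$f^{(1)}(a,\mathbf x)=(a+o(1))\sqrt{d/10},\qquad a=1,2.$$
All noise terms and exploration coefficients up to $T$ are $O(\sqrt{\log d})$. The algorithm plays action 1 first, and its posterior mean then stays above $\sqrt{d/10}/3$, so action 2 is not tried again by time $T$. Hence $R(T)$ has order $d^{5/2}$. On the other hand, $\gamma_T\le T$ and $B_T=O(\sqrt d)$, so the right side of (5) is $O(d^2\sqrt{\log d})$.
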